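# The Price of Simulation in Computational Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironov, Pandey, Reingold and Vadhan proved that a mechanism which looks differentially private to efficient adversaries can be simulated, on any two adjacent databases, by a truly private one. Their simulator need not be efficient, and it fools smaller circuits than the mechanism withstands. We show that both defects are inherent, even when the database is one bit.

First, assume indistinguishability obfuscation, injective pseudorandom generators, and that E requires exponential-size circuits with SAT gates. We construct a computationally private mechanism of polynomial size such that *every* polynomial-size simulator statistically reveals the bit, except with negligible probability.

Second, for $\epsilon\le1$, $(\epsilon,\delta)$-privacy against size $S$ gives simulation with error $O(\delta+\epsilon\sqrt{T/S})$ against size $T\le S$. We prove unconditionally, using an inefficient mechanism with $O(\log(S/\delta))$ output bits, that the second term is optimal up to a constant when $T\ge S^{\Omega(1)}$ and $T\ge\mathrm{polylog}(S/\delta)$. This holds even though the simulator may replace both output distributions.

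## 1 Introduction

A curator who uses cryptography can promise differential privacy [1] only against bounded adversaries. To explain such a promise, the curator would like to point to a truly private mechanism that could have been run instead, without anyone noticing.

Mironov, Pandey, Reingold and Vadhan [2] formalized both the promise and the explanation. A mechanism is IND-CDP if no efficient test violates the inequality of differential privacy. It is SIM$_{\forall\exists}$-CDP if, on every pair of adjacent databases, it is indistinguishable from a differentially private simulator. Their main theorem, proved by extending the dense model theorem of Reingold et al. [3], shows that the two notions coincide.

That equivalence places no bound on the simulator's running time. It also turns security $S$ into security $S^{\Omega(1)}$. We ask how far it can be improved in these two respects. Figure 1 summarizes the answers.

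| Quantity | Achievable | Unavoidable |
|---|---|---|
| Size of a simulator with security $T$, for an efficient mechanism | $T^{O(1)}$ (Theorem 1) | $T^{\Omega(1)}$ (Theorem 2, conditional) |
| Security of the simulator, for a mechanism with security $S$ | $\Omega(S^{1/3})$ (Theorem 1) | $O(S^{1/3})$ (Theorem 3, unconditional) |

**Fig. 1.** The cost of simulation for constant $\epsilon\le1$. Corollaries 1 and 2 give the parameter ranges.

**Efficiency of simulators.** Under the assumptions listed in the abstract, we construct an efficient private mechanism on one bit whose efficient simulators have essentially no statistical privacy. It is a Laplace mechanism in which the curator knows the magnitude of the noise but not its sign. The sign comes from a slow computation that the analyst carries out. A simulator too small to perform this computation cannot steer the noise. It can then produce the right mean only by embedding the true bit.

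The closest earlier results are those of Bun, Chen and Vadhan [4] and Ghazi et al. [5]. Under cryptographic assumptions, they give tasks on large databases that are easy with computational privacy but, respectively, infeasible or impossible with statistical privacy. Groce, Katz and Yerukhimovich [6] give barriers to such separations. A separation by a task cannot work for two databases. A fixed utility predicate divides the outputs into four classes, and a simulator can store one output from each. Trevisan, Tulsiani and Vadhan [7] show that approximators must in general be more complex than their tests, but their example is not efficiently samplable.

**Security of simulators.** Zhang [8] and Watson [9] prove lower bounds on black-box proofs of the dense model theorem. Impagliazzo and McGuire [10] refute that theorem for weak classes of tests. For general circuits, Blanc et al. [11] and Kumar [12] show that the quadratic size loss in the related hardcore lemma is necessary at constant density.

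Lower bounds for the dense model theorem do not answer our question, since they hold one distribution fixed while a simulator may change both. For example, take fair coins on one database and coins of bias $\gamma\ll\epsilon$ on the other. A simulator can apply randomized response and then use biases of order $\pm\gamma/\epsilon$, which fools every one-coin test perfectly.

Privacy imposes two further demands. The additive error $\delta$ may be far below the simulation error, and the output must be much shorter than the reciprocal of that error. Our second construction meets all three requirements.

## 2 Definitions

**Mechanisms.** We consider two adjacent databases, named $0$ and $1$. A mechanism $f$ is then a pair $(X,Y)=(f(0),f(1))$ of distributions on strings of a fixed length. On this domain, the notions SIM-CDP and SIM$_{\forall\exists}$-CDP of [2] coincide.

**Circuits.** Size counts gates of fan-in two. We identify a Boolean circuit $A$ with the set it accepts, and write $X(A)$ for its probability under $X$. A *sampler* is a circuit fed with fair coins. The security parameter is $\kappa$, and *efficient* means of size $\mathrm{poly}(\kappa)$. Logarithms written $\log$ are binary.

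**Definition 1 (Privacy).** *A pair $(X,Y)$ is $(\epsilon,\delta)$-DP if*
$$X(A)\le e^\epsilon Y(A)+\delta\quad\text{and}\quad Y(A)\le e^\epsilon X(A)+\delta$$
*for all sets $A$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $(\epsilon,\delta)$-private against size $S$ if the inequalities hold for all circuits $A$ of size at most $S$.*

**Definition 2 (Simulation).** *Distributions $X,X'$ are $(T,\mu)$-indistinguishable if $|X(A)-X'(A)|\le\mu$ for all circuits $A$ of size at most $T$. A pair $(X',Y')$ $(T,\mu)$-simulates $(X,Y)$ if this holds both for $X,X'$ and for $Y,Y'$.*

**Definition 3 (Security levels).** *A mechanism is $\epsilon$-IND-CDP with security $S$ if it is $(\epsilon,1/S)$-private against size $S$. It is $\epsilon$-SIM-CDP with security $T$ if some $\epsilon$-DP pair $(T,1/T)$-simulates it.*

The asymptotic notions of [2] ask for some superpolynomial security level.

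## 3 Efficiency of simulators

We first show that a simulator can be efficient if it is allowed to be larger than the tests it fools (Section 3.1). We then show that its size must grow with theirs (Sections 3.2 and 3.3).

### 3.1 Simulation against tests of bounded size

The following theorem adapts the boosting proofs of [7, 8]. We include it as the benchmark for both lower bounds.

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $0<\epsilon\le1$, $0<\mu\le1/2$, $\delta\le\mu/4$ and $k=\lfloor6\epsilon^2/\mu^2\rfloor+1$. If $(X,Y)$ is $(\epsilon,\delta)$-private against size $CkT$, then some $\epsilon$-DP pair $(X',Y)$ $(T,4\mu)$-simulates it. If $Y$ has a sampler of size $s_0$, then $X'$ has one of size $(s_0+kT)\,\mathrm{polylog}(1/\epsilon\mu)$.*

*Proof.* Let $I=[e^{-\epsilon},e^\epsilon]$ and $\psi(v)=\max_{a\in I}\,(av-(a-1)^2/2)$. Then $\psi(0)=0$, and $\psi'(v)$ is the point of $I$ nearest to $1+v$. In particular, $\psi'$ is 1-Lipschitz. For a real function $\phi$ on outputs, put
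$$\rho=\psi'(\phi),\qquad \Phi=\mathbb E_Y[\psi(\phi)]-\mathbb E_X[\phi].$$

Start with $\phi=0$. While some circuit $A$ of size $T$ and sign $\sigma$ satisfy $\sigma(X(A)-\mathbb E_Y[\rho A])>\mu$, add $\mu\sigma A$ to $\phi$. Each step lowers $\Phi$ by more than $\mu^2/2$.

Suppose that $k$ steps are taken. The positive and negative parts $\phi^+,\phi^-$ are $\mu$ times sums of threshold tests of size $CkT$, with $k$ tests in all. Privacy gives
$$\mathbb E_X[\phi]\le\mathbb E_Y[e^\epsilon\phi^+-e^{-\epsilon}\phi^-]+k\mu\delta\le\mathbb E_Y[\psi(\phi)]+\tfrac12(e^\epsilon-1)^2+k\mu^2/4 .$$
Hence $k\mu^2/4<(e^\epsilon-1)^2/2\le3\epsilon^2/2$, contrary to the choice of $k$. So the process stops earlier, with $|X(A)-\mathbb E_Y[\rho A]|\le\mu$ for all $A$ of size $T$. In particular, $|\mathbb E_Y\rho-1|\le\mu$.

Scale down either the positive or the negative part of $\rho-1$ to get $\rho_1$ with mean exactly 1. It takes values in $I$, and $\mathbb E_Y|\rho_1-\rho|\le\mu$. Let $\rho_2=1+(1-\mu)(\rho_1-1)$. This moves the distribution $\rho_1Y$ by at most $\mu$, and keeps all values at distance at least $\mu\epsilon/2$ from the ends of $I$.

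To sample $X'$, draw $y\sim Y$ and accept it with probability $\rho_2(y)/3$, rounded to $t$ bits. After $t$ rejections, output a fresh sample of $Y$. For a suitable $t=O(\log(1/\epsilon\mu))$, the density of $X'$ relative to $Y$ is within $\mu\epsilon/2$ of $\rho_2$ everywhere, so it lies in $I$. The total error is at most $4\mu$. The size bound holds because $\rho_2$ depends only on a signed sum of fewer than $k$ circuits. □

Thus for $T\le S$, privacy against size $S$ gives simulation against size $T$ with error
$$O\big(\delta+\epsilon\sqrt{T/S}\big).\tag{1}$$
(When $S=O(T)$, the pair $(Y,Y)$ already achieves this.)

### 3.2 Assumptions

**Assumption 1.** For some superpolynomial $\Lambda=\Lambda(\kappa)\le2^\kappa$, the following two primitives exist.

- *Succinct randomized encodings.* An efficient randomized circuit $\mathsf{Enc}$ takes a Turing machine $\mathsf M$ and an input $x$, of total length at most $\kappa$, and a time bound $t\le\Lambda$ in binary. The decoder $\mathsf{Dec}$ has size $\mathrm{poly}(\kappa,t)$. If $\mathsf M(x)$ halts within $t$ steps with at most $\kappa$ output bits, then every encoding decodes to $\mathsf M(x)$. If two such inputs have the same length, running time and output, their encodings are $(\Lambda,1/\Lambda)$-indistinguishable.
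- *Non-interactive witness-indistinguishable proofs for NP.* The prover and the deterministic verifier are efficient. Honest proofs are always accepted, and no false statement has an accepted proof. Proofs made from two witnesses for one statement are $(\Lambda,1/\Lambda)$-indistinguishable.

Assumption 1 follows from indistinguishability obfuscation for circuits and injective pseudorandom generators, both secure against polynomial-size circuits. The encodings are due to Koppula, Lewko and Waters [13]. The proofs come from the zaps of Bitansky and Paneth [14], with the first message fixed non-uniformly as in [15]. Security for every polynomial bound gives security for some superpolynomial $\Lambda$, by the usual diagonal argument.

Negligible correctness errors can be removed. A prover whose proof fails to verify sends the witness instead. For encodings, follow [16]. Repeat the encoding and decode by majority, until the error is small enough for a union bound over all $(\mathsf M,x,t)$ and all $\kappa$-bit seeds. Then use the coins $G(\text{seed})\oplus z_0$, where $G$ is a pseudorandom generator and $z_0$ is a fixed string for which no error occurs.

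**Assumption 2.** Some language in $\mathrm E=\mathrm{DTIME}(2^{O(\ell)})$ requires circuits with SAT gates of size $2^{\Omega(\ell)}$ on all large input lengths $\ell$.

We use two known facts.

**Fact 1 ([17, 18]).** *Under Assumption 2, there are $\beta>0$ and a Boolean function $H\in\mathrm E$ such that, for large $\ell$, no circuit of size $2^{\beta\ell}$ with SAT gates agrees with $H$ on more than a $1/2+2^{-\beta\ell}$ fraction of $\{0,1\}^\ell$.*

**Fact 2 ([19]).** *Given a satisfiable circuit of size $\mathrm{poly}(s)$, a randomized algorithm with a SAT oracle can output, in time $\mathrm{poly}(s)$, a string within statistical distance $2^{-s}$ of a uniform satisfying assignment.*

### 3.3 Slow noise, and why simulators cannot be efficient

The construction borrows three ideas. Succinct encodings yield time-lock puzzles [20]. Witness indistinguishability lets one certify one of two copies [21], a device used for privacy in [4, 5]. Hardness against circuits with NP oracles defeats efficient samplers [22].

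**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon=\epsilon(\kappa)\in[1/\kappa,1]$ there are an efficient mechanism $f$ on one bit and a constant $C$ such that, for all large $\kappa$:*

1. *$f$ is $\epsilon$-SIM-CDP with security $\sqrt\Lambda$.*
2. *Let $\kappa\le s\le\Lambda^{1/C}$. If a pair of samplers of size $s$ $(s^C,\mu)$-simulates $f$, then their two output distributions have statistical distance at least*
$$1-\frac{28\kappa^2}{\epsilon}\Big(\mu+\frac1s\Big).$$

*Proof.* **The mechanism.** Let $B$ be the power of two in $[\kappa^2/\epsilon,\,2\kappa^2/\epsilon)$. The noise $N$ is an integer in $[-B,B]$ with $\Pr[N=i]\propto e^{-\epsilon|i|/\kappa}$. We sample its sign with a fair coin and its magnitude up to statistical error $2^{-\kappa}$.

Let $\mathsf M$ be a machine that computes
$$\mathsf M(j,b,N)=b+(-1)^{H(j)}N,$$
in a number of steps that does not depend on $b$ or $N$. For $|j|=\ell$ this number is at most $t_\ell=2^{c_H\ell}\kappa^2$, where $c_H\ge1$ is a constant. Put $L=\lfloor\log\Lambda/(2c_H)\rfloor$. Then $L\le\kappa/2$ and $t_L\le\Lambda$.

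A *block for* $x=(j,b,N)$, with $|j|=\ell$, is a tuple $(j,e_1,e_2,\pi)$ with fields of fixed lengths. Here $e_1,e_2$ are independent encodings of $(\mathsf M,x,t_\ell)$. The proof $\pi$ is made from the coins of $e_1$, and it proves the following NP statement about $(j,e_1,e_2)$:

> $(*)$ There are $i\in\{1,2\}$, $b'\in\{0,1\}$, an integer $N'\in[-B,B]$ and coins with which $e_i$ is the encoding of $(\mathsf M,(j,b',N'),t_\ell)$.

On input $b$, the mechanism does the following independently for each $\ell=1,\dots,L$. It draws a uniform $j\in\{0,1\}^\ell$ and a noise value $N$, and outputs a block for $(j,b,N)$. It never evaluates $H$, so it is efficient.

**Part 1.** For each $\ell$, the simulator draws a uniform $j$. It also draws an integer $w\in[1-B,B]$ with probability proportional to $e^{-\epsilon|w-b|/\kappa}$. It then outputs a block for
$$x'=(j,\,0,\,(-1)^{H(j)}w).$$
By the symmetry $w\mapsto1-w$, the normalizing constant is the same for both values of $b$. So each $w$ is $(\epsilon/\kappa)$-DP, and the simulator is $\epsilon$-DP.

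In the real mechanism, put $w=b+(-1)^{H(j)}N$. Since $N$ is symmetric, $w$ is independent of $j$ and distributed as $b+N$. Its law is within $e^{-\kappa}+2^{-\kappa}$ of the simulator's. Given $(j,w)$, the real block is a block for
$$x=(j,\,b,\,(-1)^{H(j)}(w-b)).$$
The machine has the same running time and the same output $w$ on $x$ and $x'$.

Write $(x_1,x_2;i)$ for a block that encodes $x_1$ and $x_2$ and uses the coins of $e_i$ in its proof. Consider the sequence
$$(x,x;1),\quad(x,x';1),\quad(x,x';2),\quad(x',x';2),\quad(x',x';1).$$
The first and third steps change an encoding whose coins are used nowhere else. The second and fourth change only the witness. After fixing the other blocks by averaging, each reduction adds $\mathrm{poly}(\kappa)$ gates. So a circuit of size $\sqrt\Lambda$ has total advantage at most
$$L\,(4/\Lambda+2^{1-\kappa})\le1/\sqrt\Lambda .$$

**Part 2.** Let $F_0,F_1$ be the samplers. We examine only the block with $\ell=\lceil c_0\log s/\beta\rceil$, where $c_0\ge1$ is a constant fixed below. If $C$ is large enough, then $\ell\le L$.

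For any output string $z$, let $j(z)$ be the first field of this block. Let $b(z)$ and $N(z)$ be the values $b'$ and $N'$ in the lexicographically first witness for $(*)$. If there is no witness, set both to 0. Define
$$V(z)=b(z)+(-1)^{H(j(z))}N(z)\in[-B,B+1].$$

Call $z$ *valid* if the proof in this block verifies and $e_1,e_2$ decode to the same value. Let $\tilde V(z)$ be that value if $z$ is valid, and 0 otherwise. By soundness and perfect correctness, $\tilde V(z)=V(z)$ for every valid $z$.

For large $C$, circuits of size $s^C$ can test validity, compare $\tilde V$ with a threshold, and compute any Boolean function of $j(z)$. Under $f(b)$, the output is always valid, $\tilde V$ has mean $b$, and $j(z)$ is uniform. Hence, for $z\sim F_b$:

- $z$ is invalid with probability at most $\mu$;
- $|\mathbb E\tilde V-b|\le(2B+1)\mu$, by summing over $2B+1$ thresholds;
- $j(z)$ is within statistical distance $\mu$ of uniform.

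The first two items give
$$|\mathbb EV-b|\le(3B+2)\mu.\tag{2}$$

We now show that the noise contributes almost nothing to $\mathbb EV$. Let $a(j)=\mathbb E[N(z)\mid j(z)=j]$, with $a(j)=0$ if $F_b$ never outputs $j$. Consider this predictor for $H(j)$, which has a SAT oracle:

1. If $F_b$ never outputs $j$, return a random bit.
2. Use Fact 2 to sample coins on which $F_b$ outputs some $z$ with $j(z)=j$.
3. Find $N(z)$ by prefix search.
4. Return a random bit $y$ with $\mathbb E(-1)^y=N(z)/B$.

The predictor and its negation have size at most $s^{c_0}$, for a constant $c_0$ that does not depend on $\ell$. Indeed, checking a witness for $(*)$ requires only running $\mathsf{Enc}$. This fixes $c_0$.

Since $s^{c_0}\le2^{\beta\ell}$, Fact 1 bounds the predictor's correlation with $H$ by $2/s$ in absolute value, for every fixing of its coins. Allowing for the sampling error, we get $|\mathbb E_j[(-1)^{H(j)}a(j)]|\le3B/s$ for uniform $j$. The third item above then gives
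$$\big|\mathbb E_{z\sim F_b}[(-1)^{H(j(z))}N(z)]\big|\le3B/s+2B\mu.\tag{3}$$

By (2) and (3),
$$\Big|\Pr_{z\sim F_b}[b(z)=1]-b\Big|\le7B(\mu+1/s)\qquad\text{for }b\in\{0,1\}.$$
So the event $b(z)=1$ separates $F_1$ from $F_0$ by at least $1-14B(\mu+1/s)$. □

**Corollary 1.** *Under Assumptions 1 and 2, the efficient mechanism $f$ is $\epsilon$-IND-CDP and has the following properties.*

1. *Every efficient pair that is computationally indistinguishable from $f$ has statistical distance $1-\mathrm{negl}(\kappa)$. In particular, no such pair is $(O(\log\kappa),\,1-1/\mathrm{poly}(\kappa))$-DP.*
2. *For some constant $C'$ and all $\kappa^{C'}\le T\le\Lambda^{1/C'}$, the smallest $\epsilon$-DP pair of samplers that $(T,1/T)$-simulates $f$ has size $T^{\Theta(1)}$.*

*Proof.* Part 1 of Theorem 2 implies that $f$ is $(\epsilon,4/\sqrt\Lambda)$-private against size $\sqrt\Lambda$.

For the first claim, apply Part 2 with $s$ an arbitrarily large polynomial. An $(\epsilon',\delta')$-DP pair has statistical distance at most $1-e^{-\epsilon'}(1-\delta')$.

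For the second claim, the lower bound is Part 2 with $s=\lfloor T^{1/C}\rfloor$. The upper bound is Theorem 1 with $\mu=1/(4T)$. □

## 4 Security of simulators

We now let the simulator be unbounded, and show that the second term of (1) cannot be improved. This section uses no assumptions. The mechanism is obtained by the probabilistic method and is not efficient, which the definitions of [2] permit.

### 4.1 The lower bound

**Theorem 3.** *For every $R\ge1$ there are $c,C>0$ such that the following holds. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $S\ge T\ge C\log^5(S/\delta)$. There is a pair $(X,Y)$ on at most $C\log(S/\delta)$ bits that is $(\epsilon,\delta)$-private against size $S$, such that if an $(R\epsilon,c\epsilon)$-DP pair $(T,\mu)$-simulates it, then*
$$\mu\ge c\,\epsilon\sqrt{\frac{T\log T}{S\log S}}.$$

Taking $\delta=1/S$ and $T=\Theta(S^{1/3})$ in (1) and in Theorem 3 determines the exponent left unspecified in [2].

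**Corollary 2.** *Fix $\epsilon\in(0,1]$ and let $S$ be large. On a pair of databases, $\epsilon$-IND-CDP with security $S$ implies $\epsilon$-SIM-CDP with security $\Omega(S^{1/3})$. For some mechanism with $O(\log S)$ output bits, this is optimal up to a constant factor.*

To control a simulator that may move both distributions, we put one of them near the global minimum of an average of cheap tests. The next lemma provides this structure. Write $Q=S\log S/(T\log T)$, and let $U$ be the uniform distribution.

**Lemma 1.** *For every $\eta\in(0,1/100]$ there is $C$ such that the following holds for $S,T,\delta$ as in Theorem 3. There are $m\le C\log(S/\delta)$, a number $\Gamma\ge1/(C\sqrt Q)$, distributions $P_+,P_-$ on $\{0,1\}^m$, and an average $h$ of $\pm1$-valued functions of circuit size at most $T$, such that:*

*(a) $|h|\le(1+\eta)\Gamma$ everywhere, $|\mathbb E_Uh|\le\eta\Gamma$, and $\sigma h\ge(1-3\eta)\Gamma$ on the support of $P_\sigma$ for each sign $\sigma$.*

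*(b) Every circuit $A$ of size $S$ satisfies*
$$U(A)\le9\sqrt{(P_+(A)+\delta)(P_-(A)+\delta)}.$$

*Proof of Theorem 3.* Apply Lemma 1 with $\sqrt\eta=e^{-R}/100$. Let $a=\epsilon\sqrt\eta/5$ and
$$Y=(1-\eta)P_-+\eta P_+,\qquad X=(1-a)Y+aU .$$
Pointwise, $Y\le X/(1-a)\le e^\epsilon X$. For a circuit $A$ of size $S$, part (b) and the AM–GM inequality give
$$Y(A)+\delta\ge\tfrac29\sqrt{\eta(1-\eta)}\,U(A)\ge\tfrac15\sqrt\eta\,U(A).$$
Hence $X(A)\le Y(A)+\epsilon(Y(A)+\delta)\le e^\epsilon Y(A)+\delta$. This proves privacy.

Let $u=h+(1+\eta)\Gamma$. By (a), we have $0\le u\le3\Gamma$ on *all* strings, $\mathbb E_Yu\le7\eta\Gamma$, and $\mathbb E_Uu\ge\Gamma$. Therefore
$$\mathbb E_Xu-\mathbb E_Yu\ge0.9\,a\Gamma=0.18\,\epsilon\sqrt\eta\,\Gamma .$$

Let $(X',Y')$ be the simulating pair. Its privacy, applied to the level sets of $u$, gives
$$\mathbb E_{X'}u\le e^{R\epsilon}\,\mathbb E_{Y'}u+3c\epsilon\Gamma .$$
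Passing from $X$ to $X'$, or from $Y$ to $Y'$, changes the mean of $u$ by at most $2\mu$. Using $e^{R\epsilon}-1\le\epsilon e^R$, we obtain
$$0.18\,\epsilon\sqrt\eta\,\Gamma\le7\epsilon e^R\eta\Gamma+3c\epsilon\Gamma+4e^R\mu .$$
For $c\le\sqrt\eta/100$, the first two terms on the right total at most $0.1\,\epsilon\sqrt\eta\,\Gamma$. So $\mu\ge0.02\,e^{-R}\sqrt\eta\,\epsilon\Gamma$, which is at least $c\epsilon/\sqrt Q$ for small enough $c$. □

### 4.2 Constructing the distributions

We need random functions whose independence is as high as their circuit size allows.

**Lemma 2.** *For $2\le r\le2^{m-1}$ there is a $2r$-wise independent, unbiased family $\mathcal G$ of functions $\{0,1\}^m\to\{\pm1\}$, indexed by $2rm$ bits, whose members have size $O(rm/\log r+m^2\sqrt r)$.*

*Proof.* Take $g(x)=(-1)^{\mathrm{Tr}(\sum_{i<2r}c_ix^i)}$ with uniform $c_i\in\mathbb F_{2^m}$. Let $d=\lceil\sqrt{2r}\,\rceil$, and write $x^i=x^{i_1d}x^{i_2}$ with $0\le i_1,i_2<d$.

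Multiplication in $\mathbb F_{2^m}$ has bilinear rank $O(m)$ over $\mathbb F_2$ [23, 24]. That is, $yz=\sum_l\alpha_l(y)\alpha'_l(z)\,\omega_l$ for $O(m)$ pairs of $\mathbb F_2$-linear forms $\alpha_l,\alpha'_l$ and field elements $\omega_l$. All the bits $\alpha_l(x^{i_1d})$ and $\alpha'_l(x^{i_2})$ can be computed with $O(dm^2)$ gates.

The trace is then a sum of $O(m)$ fixed $d\times d$ bilinear forms in these bits. Each form costs $O(d^2/\log d)$ gates by Lupanov's method [25]: split one vector into groups of about $\frac12\log d$ bits, and precompute all subset sums in each group. □

We take $h$ to be the average of many random members of $\mathcal G$, and let $P_\pm$ tilt $U$ almost to the two extremes of $h$. A circuit of size $S$ will be correlated with only $O(Q)$ of the members. To first order, these affect $P_+(A)$ and $P_-(A)$ by reciprocal factors, which cancel in (b).

*Proof of Lemma 1.* **Parameters.** Let $m=\lceil C_1\log(S/\delta)\rceil$ and $n=m\ln2$. Take $C$ large enough that $T\ge m^5$. Let $r=\lfloor c_2T\log T/m\rfloor$, where $c_2$ is a small absolute constant for which Lemma 2 gives size at most $T$. Put
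$$p=e^{-\eta nr/4}=e^{-\Omega(\eta T\log T)}.$$
There are $e^{O(S\log S)}$ circuits of size $S$. So there is an integer $q=O_\eta(Q)$ such that their number times $p^{q/4}$ is at most $0.1$. Set
$$K=\lceil200qn/\eta^2\rceil,\quad\Gamma=\sqrt{2n/K},\quad\gamma=(1-2\eta)\Gamma,\quad\lambda=(1-\eta)\Gamma,$$
$$M=e^{K\lambda^2/2}\le e^{(1-\eta)n},\qquad\tau=e^{-\eta n/4},\qquad\xi=e^{-\eta^2n/10}.$$
Then $\eta^2/(200q)\le\Gamma^2\le\eta^2/(100q)$.

Choose $C_1$ large in terms of $\eta$. Then $n$ is large, and $K$, $r$ and $1/\delta$ are all at most $e^{\eta^2n/100}$. Since $\gamma\ge K^{-1/2}$, it follows that
$$K\tau+2e^{-\eta^2n}\le\xi\le\gamma\delta/100,\qquad5K^2\le p^{-1/4}.\tag{4}$$

Write $\langle\phi\rangle=\mathbb E_U\phi$. Suppose that $|\phi|\le M$ and $\langle|\phi|\rangle\le2$. For random $g\in\mathcal G$, the quantity $\langle\phi g\rangle$ is a weighted sum of $2r$-wise independent signs, with variance at most $2e^{-\eta n}$. Its moment of order $2r$ is thus at most $(4re^{-\eta n})^r$, and
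$$\Pr_g\big[|\langle\phi g\rangle|>\tau\big]\le(4re^{-\eta n/2})^r\le p.\tag{5}$$

**The distributions.** Draw $g_1,\dots,g_K\in\mathcal G$ independently, and let $h$ be their average. For each sign $\sigma$, define
$$W_\sigma(x)=\prod_{i=1}^K\frac{e^{\sigma\gamma g_i(x)}}{\cosh\gamma},\qquad I_\sigma=\{x:\sigma h(x)\ge(1-3\eta)\Gamma\}.$$
Let $P_\sigma$ be proportional to $W_\sigma$ on $I_\sigma$, and zero elsewhere. We check at the end that it is well defined.

By Hoeffding's inequality and a union bound, $|h|\le(1+\eta)\Gamma$ everywhere, except with probability $2e^{n-(1+\eta)^2n}$. The mean $\langle h\rangle$ has variance $e^{-n}/K$. So (a) holds with probability at least $0.99$.

For fixed $x$, we have $\mathbb EW_\sigma(x)=1$. Reweighting by $W_\sigma(x)$ makes the signs $\sigma g_i(x)$ independent, with mean $\tanh\gamma\ge\gamma-\eta\Gamma/2$. Hoeffding's inequality then gives $\mathbb E\langle W_\sigma\mathbf 1_{I_\sigma^c}\rangle\le e^{-\eta^2n/4}$. By Markov's inequality, with probability at least $0.7$, both signs satisfy
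$$\langle W_\sigma\rangle\le8,\qquad\langle W_\sigma\mathbf 1_{I_\sigma^c}\rangle\le\xi.\tag{6}$$

**Setting aside the correlated functions.** Fix a circuit $A$. We scan $g_1,\dots,g_K$ in order, and *accept* or *reject* each one.

For each sign $\sigma$ we keep two weight functions $w_\sigma$ and $v_\sigma$, both initially 1. A point $x$ is *$\sigma$-frozen* once $v_\sigma(x)\ge M$. When $g_i$ is accepted, every point that is not $\sigma$-frozen is updated by
$$w_\sigma\leftarrow w_\sigma(1+\sigma g_i\tanh\gamma),\qquad v_\sigma\leftarrow v_\sigma(1+\sigma g_i\tanh\lambda).$$
Note that $1+\sigma g_i\tanh t=e^{\sigma tg_i}/\cosh t$. Let $\bar w_\sigma$ and $\bar v_\sigma$ be the weights with the $\sigma$-frozen points set to zero.

The function $(\ln\cosh t)/t=\int_0^1\tanh(ty)\,dy$ has derivative at most $1/2$. So at all times and at all points,
$$\ln w_\sigma\le\frac\gamma\lambda\ln v_\sigma+\frac{K\gamma(\lambda-\gamma)}2 .$$
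At an unfrozen point, the right side is at most $K\lambda^2/2$. At a frozen point, it is at most $\ln v_\sigma-K(\lambda-\gamma)^2/2$. Hence
$$\bar w_\sigma,\bar v_\sigma\le M,\qquad0\le w_\sigma-\bar w_\sigma\le e^{-\eta^2n}v_\sigma.\tag{7}$$

We also track every member of $\mathcal G$. Say that $g_i$ *strikes* the pair $(\sigma,g)$, for $g\in\mathcal G$, if $|\langle Ag\bar w_\sigma g_i\rangle|>\tau$ just before step $i$. Let $k(\sigma,g)$ count the strikes made by accepted functions, and put
$$\Psi=\sum_{\sigma,g}p^{-k(\sigma,g)/2}.$$
We reject $g_i$ if either of the following holds, and accept it otherwise:

1. $|\langle\bar v_\sigma g_i\rangle|>\tau$ or $|\langle A\bar w_\sigma g_i\rangle|>\tau$ for some $\sigma$.
2. Accepting $g_i$ would multiply $\Psi$ by more than $1+1/K$.

The first rule ensures that, at all times,
$$\langle v_\sigma\rangle\le1+K\tau\le2,\qquad|\langle Aw_\sigma\rangle-U(A)|\le K\tau.\tag{8}$$
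The second ensures that $\Psi\le2e\cdot e^{2rn}\le e^{3rn}$. Hence $k(\sigma,g)\le24/\eta$ for every pair.

**Few functions are rejected.** At step $i$, the functions $\bar v_\sigma$, $A\bar w_\sigma$ and $Ag\bar w_\sigma$ depend only on $g_1,\dots,g_{i-1}$. By (7) and (8), inequality (5) applies to each of them.

Given the past, the first rule therefore rejects with probability at most $4p$. The expected increase in $\Psi$ from accepting $g_i$ is at most $\sqrt p\,\Psi$. So the second rule rejects with probability at most $K\sqrt p$.

Let $J$ be the set of rejected indices. By (4),
$$\Pr[|J|\ge q]\le K^q(5K\sqrt p)^q\le p^{q/4}.$$
By the choice of $q$, with probability at least $0.9$ we have $|J|<q$ for every circuit of size $S$. Fix $g_1,\dots,g_K$ for which this, (a) and (6) all hold.

**Cancellation.** Part (b) is trivial if $U(A)<\delta$, so suppose that $U(A)\ge\delta$.

An accepted function changes $\langle Agw_\sigma\rangle$ by at most $\tau$ if it does not strike $(\sigma,g)$. If it does strike, the change is at most $\gamma(U(A)+K\tau)$. By (4), (7) and (8), the final weights therefore satisfy, for every $g\in\mathcal G$,
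$$|\langle A\bar w_\sigma\rangle-U(A)|\le\xi,\qquad|\langle Ag\bar w_\sigma\rangle-\langle Ag\rangle|\le\xi+\frac{24\gamma}\eta\,(U(A)+\xi).$$
Let $\pi_\sigma$ be the distribution proportional to $A\bar w_\sigma$, and let $\pi_0$ be uniform on $A$. Since $\xi/U(A)\le\gamma/100$,
$$|\mathbb E_{\pi_\sigma}g-\mathbb E_{\pi_0}g|\le25\gamma/\eta\qquad\text{for all }g\in\mathcal G.\tag{9}$$
In particular, (9) holds for the rejected functions.

Pointwise, $W_\sigma\ge\bar w_\sigma\prod_{i\in J}(e^{\sigma\gamma g_i}/\cosh\gamma)$, with equality at unfrozen points. Put $\theta=\gamma\sum_{i\in J}\mathbb E_{\pi_0}g_i$, which does not depend on $\sigma$. Jensen's inequality, (9) and $\ln\cosh\gamma\le\gamma^2/2$ give
$$\langle AW_\sigma\rangle\ge\langle A\bar w_\sigma\rangle\exp\big(\sigma\theta-26q\gamma^2/\eta\big)\ge0.9\,U(A)\,e^{\sigma\theta}.$$
Multiplying the bounds for the two signs removes $\theta$:
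$$\langle AW_+\rangle\langle AW_-\rangle\ge0.81\,U(A)^2.\tag{10}$$

For $A\equiv1$, (6) and (10) give $\langle W_\sigma\rangle\ge0.1>\xi$. So $W_\sigma$ has positive mass on $I_\sigma$, and $P_\sigma$ is well defined. For general $A$, (6) gives $\langle AW_\sigma\rangle\le8(P_\sigma(A)+\delta)$. Substituting this into (10) proves (b). □

We leave two questions open. Can Theorem 2 be based on one-way functions alone? Can the loss in Theorem 3 be exhibited by an efficient mechanism under standard assumptions?
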